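# Beating the Principal Partition Guarantee for RatioCut is Equivalent to Approximating Sparsest Cut

Claude

*Autonomous unpublished manuscript*

**Abstract**

Patkar and Narayanan used the Principal Partition to search a block $U$ of a graph for a subset of small ratioCut. If $U$ carries a fraction $\beta$ of the vertex weight, their method is within a factor $\alpha=1/(1-\beta)$ of the best subset. We prove that, for each fixed rational $\beta\in(0,1)$, a constant factor below $\alpha$ is attainable in polynomial time if and only if Sparsest Cut has a constant factor approximation. Thus, if $P\ne NP$, the factor $\alpha$ is optimal under the Small-Set Expansion Hypothesis, and also without that hypothesis by the main result of a recent preprint of OpenAI. We give a randomized algorithm with factor $\alpha-\Omega(1/\sqrt{\log n})$, and show that a smaller exponent of $\log n$ would beat the Arora–Rao–Vazirani factor in quasi-polynomial time. Under the same hardness assumptions, we find the exact threshold when vertices are prescribed on both sides of the cut, for a general class of balance functions.

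## 1 Introduction

A partitioning program usually produces a first cut quickly and then spends its effort on refining it. One successful refinement keeps only the best part of a block and moves the rest across. Network flows can search all the subsets of the block at once, but they optimize the ratioCut only approximately. In this paper we determine how much of the resulting loss can be avoided.

Let $G(V,E,w_v,w_e)$ be an undirected graph with $n$ vertices. We write $w$ for $w_v$, and $c(X)$ for the total weight of the set $\delta(X)$ of edges leaving $X$.

**Remark 1** *All weights are positive rationals, and vertex weights are scaled so that $w(V)=1$. Scaling does not affect approximation factors.*

For a nonempty proper subset $X$ of $V$, let
$$\mathrm{ratioCut}(X)=\frac{c(X)}{w(X)(1-w(X))}.$$
By **Sparsest Cut** we mean the problem of minimizing this quantity over all such $X$. Patkar and Narayanan [14] introduced the following restriction of it.

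**Problem 2 (Constrained Weighted Sparsest Cut, CSC($\beta$))** *Given a connected graph and a set $U$ with $w(U)=\beta$, minimize $\mathrm{ratioCut}(W)$ over $\emptyset\neq W\subseteq U$.*

Throughout, $\beta\in(0,1)$ is a fixed rational and $\alpha=1/(1-\beta)$. The algorithm of [14] either improves on $U$, or certifies that $U$ is an $\alpha$-approximate solution [14, Lemma 11 and Proposition 16]. In either case the best set it examines is $\alpha$-approximate (see Proposition 14). For a bisection the factor is 2. The lower bound given in [14] is the NP-hardness of finding an exact optimum.

Earlier work on flow based improvement includes the parametric algorithm of Gallo, Grigoriadis and Tarjan [8] and the methods of Lang and Rao [10] and of Andersen and Lang [2]. A survey is given in [7]. The other guarantee in [14], a factor 2 for the weakest linked $k$-vertex subset, is optimal under the Small-Set Expansion Hypothesis (SSEH) by work of Gandhi and Kortsarz [9].

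Sparsest Cut itself has an $O(\sqrt{\log n})$-approximation [3,6]. Every constant factor for it is ruled out under SSEH by work of Raghavendra, Steurer and Tulsiani [15], and under $P\neq NP$ alone by a preprint of OpenAI [13]. Bonnet [4] has carried the latter result over to bisection and to width parameters. These results concern problems with no constant factor approximation, whereas CSC($\beta$) has one. For fixed $\beta$, we know of no earlier inapproximability factor for CSC($\beta$), and of no earlier algorithm saving an inverse polylogarithmic amount over $\alpha$.

We prove the following. The first two results are unconditional. The last two need a hardness assumption, called (A), which follows from $P\neq NP$ together with either [13] or SSEH.

1. CSC($\beta$) has a polynomial time approximation with a constant factor below $\alpha$ if and only if Sparsest Cut has one with some constant factor (Corollary 11).
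2. The factor $\alpha-\Omega((\log n)^{-1/2})$ is attainable in randomized polynomial time. A factor $\alpha-(\log n)^{-\gamma}$ with $0<\gamma<1/2$ would give a $(\log n)^{\gamma+o(1)}$-approximation for Sparsest Cut in quasi-polynomial time (Corollary 12).
3. Under (A), fix $1\le r<\alpha$ and suppose that a subset of the block is promised to be more than $r$ times better than the block. Then no polynomial time algorithm can always find *any* better bipartition, even in unweighted 14-regular graphs (Theorem 8). With $r=\alpha$, the algorithm of [14] always finds one.
4. Under (A), the Principal Sequence also gives the optimal constant factor when sets of fixed positive weight are prescribed on both sides of the cut. This holds with $x(1-x)$ replaced by any efficiently computable Lipschitz balance function. The factor is the largest ratio of that function to its convex envelope (Theorem 15).

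## 2 Preliminaries and Notation

For disjoint $X,Y$, let $c(X,Y)$ be the weight of the edges between them. The subgraph induced on $Y$, with vertex weights rescaled to total 1, is $G[Y]$.

We need one fact about the Principal Partition [8,12]. Given $A\subset U\subset V$, one can compute in polynomial time a chain
$$A=X_0\subset X_1\subset\dots\subset X_d=U$$
and numbers $\lambda_1<\dots<\lambda_d$ such that $X_{i-1}$ and $X_i$ are the smallest and the largest minimizers of $c(X)-\lambda_iw(X)$ over $A\subseteq X\subseteq U$. This chain is the **Principal Sequence**.

If $A=\emptyset$, then $X_1$ minimizes $c(W)/w(W)$ over the nonempty subsets of $U$. We call $U$ **stable** if $U$ itself attains this minimum, that is, if $d=1$. The algorithm of [14] outputs nothing when both blocks are stable.

**Definition 3** *A **$K$-finder** is a polynomial time algorithm whose input is a graph $H$ with equal vertex weights and a rational $\tau>0$. Whenever $H$ has a set $S$ with*
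$$1/40000\le w(S)\le 1/2,\qquad \mathrm{ratioCut}(S)\le\tau/K,$$
*it must output a set of ratioCut less than $\tau$. **Assumption (A)** states that for no constant $K$ is there a $K$-finder.*

Either of the following two results supports (A).

- **(H1)** ([13], in the form stated in [4, Lemma 3].) For every fixed $h$, it is NP-hard to distinguish two cases for a graph with equal vertex weights. In the first, some $S$ has $1/40000\le w(S)\le1/2$ and $c(S)\le1$. In the second, every ratioCut is at least $h$.
- **(H2)** ([15, Theorem 3.5 and Corollary 3.6].) Under SSEH there is $c_0>0$ such that, for arbitrarily small $\xi>0$, it is NP-hard to distinguish two cases for a weighted graph. In the first, some $S$ has $w(S)=1/2$ and $c(S)\le\xi$. In the second, $c(S)\ge c_0\sqrt\xi$ whenever $1/10<w(S)<9/10$.

The sources of (H1) are recent preprints, and we do not reprove it. It is used only in the next proposition and in the last assertion of Theorem 8.

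**Proposition 4** *Suppose $P\ne NP$. Then (A) follows from (H1), and it also follows from SSEH.*

(Proof of Proposition 4:)
Suppose a $K$-finder exists. In the first case of (H1), $\mathrm{ratioCut}(S)\le80000$. So the finder, run with $\tau=80000K$, distinguishes the two cases when $h>\tau$.

For (H2) we use the usual peeling argument (cf. [11]). First replace each vertex $v$ by a path of $\lceil100n\,w(v)\rceil$ vertices with edges of weight 1. Attach the old edges at $v$ to one vertex of its path, and give all vertices equal weight. A union of paths has weight within $1/100$ of the weight of the original set. In the first case, therefore, some $S$ of weight in $[0.49,0.51]$ has $c(S)\le\xi$. In the second, all sets of weight in $[0.15,0.85]$ have cost at least $\min(1,c_0\sqrt\xi)$.

Assume the first case, and let $R$ initially be the whole vertex set. While $w(R)>0.85$, both $S\cap R$ and $R-S$ have weight at least $1/3$. They form a cut of $G[R]$ with ratioCut at most $5\xi$. Run the finder on $G[R]$ with $\tau=5K\xi$, and delete from $R$ the lighter side $Y$ of its cut. We have $c(Y,R-Y)\le2\tau w(Y)$. At the end, $0.425<w(R)\le0.85$ and $c(R)\le10K\xi$. For small $\xi$, no such set exists in the second case. $\square$

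## 3 A Lower Bound for the Constrained Problem

We place a graph inside $U$ and join it uniformly to one vertex outside $U$. The weights are chosen so that a subset beats $U$ exactly when it is a sparse cut of the inner graph. It beats $U$ by nearly $\alpha$ when it is both very sparse and very light. Cartesian powers supply the light sets.

### 3.1 Some Relevant Properties of Cartesian Powers

Let $H$ have vertex weights $\mu$, of total 1, and cut function $c_H$. The vertices of $H^k$ are the $k$-tuples of vertices of $H$. They carry the product weights, again denoted by $\mu$. Two tuples are adjacent if they differ in only one coordinate $i$, along an edge $e$ of $H$. The weight of this edge is $w_e(e)\prod_{j\ne i}\mu(v_j)$, where the $v_j$ are the common coordinates. Let $c_k$ be the cut function of $H^k$.

Part (i) of the next lemma is well known (see [5,16]). The geometric series in part (iii) also appears in [4, Lemma 4].

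**Lemma 5** *(i) From a set of ratioCut less than $\tau$ in $H^k$, one can find such a set in $H$, in time polynomial in the size of $H^k$.*

*Now let $S\subset V(H)$ have weight $s\le1/2$ and ratioCut $\sigma$.*

*(ii) $\mu(S^k)\le2^{-k}$ and $c_k(S^k)\le k\sigma\mu(S^k)$.*

*(iii) For each $y\in[0,1]$ there is a set $T$ with $|\mu(T)-y|\le(1-s)^k$ and $c_k(T)\le\sigma$.*

(Proof of Lemma 5:)
Let $T\subseteq V(H)^k$. Fixing the coordinates other than $i$ to values $z$ gives a section $T_{i,z}\subseteq V(H)$. With $z$ drawn according to the product weights,
$$c_k(T)=\sum_i\mathbf E_z\,c_H(T_{i,z}),\qquad \mu(T)(1-\mu(T))\le\sum_i\mathbf E_z\,\mu(T_{i,z})(1-\mu(T_{i,z})).$$
The second relation is the Efron–Stein inequality for the indicator of $T$. So if $T$ has ratioCut less than $\tau$, then some section does too. Trying all the sections proves (i).

For (ii), $c_k(S^k)=k\,c_H(S)s^{k-1}\le k\sigma s^k$.

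For (iii), give each tuple the pattern in $\{0,1\}^k$ that records which of its coordinates lie in $S$. Each pattern has weight at most $(1-s)^k$. Hence, for a suitable pattern $\pi$, the tuples with pattern lexicographically at most $\pi$ form a set $T$ of the required weight. A section $T_{i,z}$ is one of $\emptyset$, $V(H)$, $S$ and $V(H)-S$. The last two occur only when the first $i-1$ bits agree with $\pi$. Thus
$$c_k(T)\le c_H(S)\sum_{i\ge1}(1-s)^{i-1}=c_H(S)/s\le\sigma.\qquad\square$$

### 3.2 The Reduction

Define $G=G(H,k,\tau)$ on the vertex set $U\cup\{t\}$, where $U=V(H)^k$, as follows.

- Put $w(u)=\beta\mu(u)$ for $u\in U$, and $w(t)=1-\beta$.
- Join each $u\in U$ to $t$ by an edge of weight $\beta(1-\beta)\mu(u)$.
- Include the edges of $H^k$, with their weights multiplied by $\beta^2/\tau$.

For $T\subseteq U$ with $\mu(T)=y$ we have
$$c(T)=\beta(1-\beta)y+\beta^2\,\frac{c_k(T)}{\tau},\qquad w(T)(1-w(T))=\beta(1-\beta)y+\beta^2y(1-y).\tag{1}$$

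**Lemma 6** *Let $0<\varepsilon<1$, $\zeta=\varepsilon/(2\alpha)$ and $2^{-k}\le\zeta$.*

*(i) $\mathrm{ratioCut}(U)=1$. From any set of ratioCut less than 1 in $G$, one can find a set of ratioCut less than $\tau$ in $H$, in time polynomial in the size of $G$.*

*(ii) If $H$ has a set of ratioCut at most $\tau\zeta/k$, then some $T\subset U$ has ratioCut less than $1/((1-\varepsilon)\alpha)$ in $G$.*

(Proof of Lemma 6:)
Each cut of $G$ has a side $T\subseteq U$. By (1), $\mathrm{ratioCut}(U)=1$, and $\mathrm{ratioCut}(T)<1$ exactly when $c_k(T)<\tau y(1-y)$. Now (i) follows from Lemma 5(i).

For (ii), let $S$ be the lighter side of the given cut and let $T=S^k$. By (1) and Lemma 5(ii),
$$\mathrm{ratioCut}(T)\le\frac{1-\beta+\beta\zeta}{1-\beta\zeta}<\frac1\alpha\cdot\frac{1+\varepsilon/2}{1-\varepsilon/2}\le\frac1{(1-\varepsilon)\alpha}.\qquad\square$$

**Theorem 7** *Fix $0<\varepsilon<1$. If CSC($\beta$) has a polynomial time $(1-\varepsilon)\alpha$-approximation, then Sparsest Cut has a polynomial time approximation with factor $O\big(\frac\alpha\varepsilon\log\frac{2\alpha}\varepsilon\big)$.*

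(Proof of Theorem 7:)
Let $k=\lceil\log_2(1/\zeta)\rceil$ and $K=k/\zeta$. We may assume that the given graph $H$ is connected. Its optimum $\sigma$ then lies between the least edge weight and the ratioCut of a single vertex. So we can list polynomially many powers of 2, one of which lies in $[K\sigma,2K\sigma)$.

For each listed value $\tau$, run the assumed algorithm on $G(H,k,\tau)$. When $\tau\ge K\sigma$, it returns a set of ratioCut less than 1, by Lemma 6(ii). Lemma 6(i) turns this into a cut of $H$ of ratioCut less than $\tau$. The best cut obtained is $2K$-approximate. $\square$

### 3.3 The Case of Unweighted Regular Graphs

The weights are not the source of the difficulty. We remove them by substituting expanders for vertices, a familiar device which is also used in [4].

**Theorem 8** *Fix $1\le r<\alpha$. Consider simple unweighted 14-regular graphs with a bipartition $(V_1,V_2)$ in which $|V_1|=\beta|V|$ and both blocks are stable. Under (A), no polynomial time algorithm finds a bipartition of ratioCut less than $\mathrm{ratioCut}(V_1)$ on every such input satisfying*
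$$\mathrm{ratioCut}(W)<\mathrm{ratioCut}(V_1)/r\quad\text{for some }W\subset V_1.\tag{2}$$
*Given (H1), it is NP-hard to distinguish (2) from the case in which $(V_1,V_2)$ is the unique bipartition of minimum ratioCut.*

(Proof of Theorem 8:)
Put $\varepsilon=1-r/\alpha$, fix $\zeta$ and $k$ as in Lemma 6, and let $K=\lceil k/\zeta\rceil$. We turn such an algorithm into a $2K$-finder.

*Rounding.* Let $H$ have $n$ vertices of equal weight. Scale its edge weights so that $\tau=1$. Cap them at 1, and round them up to multiples of $1/(2Kn^2)$. No ratioCut increases by more than $1/(2K)$, so the promised set now has ratioCut at most $1/K$. A set whose new ratioCut is at most 1 has cost at most $1/4$. It therefore cuts no capped edge, and its old ratioCut was no larger than its new one. So we may work with the rounded graph.

Let $G=G(H,k,1)$. All its weights are at most 1 and are multiples of $1/D$, for an integer $D$ polynomial in $n$.

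*Construction.* Take a sufficiently large even $N\ge4D|V(G)|$, polynomial in $n$. For each vertex $v$ of $G$, take a 14-regular graph on a set $B_v$ of $NDw(v)$ vertices, with second eigenvalue at most 8. Alon [1, Theorem 1.3] constructs these in polynomial time for all large orders, with any fixed eigenvalue bound above $2\sqrt{13}$. In such a graph, at least $3|Y|$ edges leave any $Y\subseteq B_v$ with $|Y|\le|B_v|/2$.

Choose greedily a matching of at least $N/4\ge D|V(G)|$ edges in each $B_v$. For every edge $uv$ of $G$, perform the following operation $Dw_e(uv)$ times: delete unused matching edges $xx'$ in $B_u$ and $yy'$ in $B_v$, and insert $xy$ and $x'y'$. The result $G'$ is a simple 14-regular graph on $ND$ vertices. Write $B_X=\bigcup_{v\in X}B_v$, and let $V_1=B_U$ and $V_2=B_t$.

We have $|\delta(B_X)|=2Dc(X)$. So $\mathrm{ratioCut}(V_1)=2D$, and the promise on $H$ gives (2) by Lemma 6(ii).

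*Arbitrary sets.* Given $W\subseteq V(G')$, let
$$X=\{v:|W\cap B_v|>|B_v|/2\},\qquad m=|W\triangle B_X|,\qquad x=|W|/(ND).$$
Each vertex has lost at most one edge and gained at most one. So $W$ cuts at least $3m-m$ edges inside the sets $B_v$, and at least $2Dc(X)-m$ edges between them. Also $|x-w(X)|\le m/(ND)$. Hence, for every 1-Lipschitz function $\psi$,
$$\frac{|\delta(W)|}{2D}-\psi(x)\ \ge\ c(X)-\psi(w(X))+\frac m{4D}.\tag{3}$$

For $W\subseteq V_1$ take $\psi(x)=(1-\beta)x$. The right side of (3) is nonnegative by (1), and the left side vanishes at $W=V_1$. Thus $V_1$ is stable. For $W\subseteq V_2$ we have $X\subseteq\{t\}$, and the choice $\psi(x)=\beta x$ shows in the same way that $V_2$ is stable.

Now take $\psi(x)=x(1-x)$. If $\mathrm{ratioCut}(W)<2D$, then (3) gives $c(X)<w(X)(1-w(X))$. By Lemma 6(i) we obtain a set of ratioCut less than 1 in $H$. This completes the finder.

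Finally, apply the construction to the instances of (H1), with $\tau=160000K$ and $h>\tau$. The first case gives (2). In the second case, after scaling and rounding, every ratioCut in $H$ exceeds 1. The same holds in $H^k$ by Lemma 5(i). By (1), $c(X)\ge w(X)(1-w(X))$ in $G$, with equality only for $X=\emptyset,U,\{t\},V(G)$. By (3), a set $W$ with $\mathrm{ratioCut}(W)\le2D$ must have $m=0$, and so is $V_1$ or $V_2$. $\square$

Since $G'$ is regular, the theorem also holds for the normalized cut, in which vertices are weighted by their degrees.

## 4 An Algorithm to Improve the Guarantee

We now prove a converse to Theorem 7. Suppose Sparsest Cut has a $C(n)$-approximation, with $C(n)$ nondecreasing, and write $C=C(n)$.

Given an instance of CSC($\beta$), put $\mu=w/\beta$ on $U$. Let $U_1$ minimize $c(W)/\mu(W)$ over the nonempty subsets of $U$. Scale the edge weights so that this minimum is 1. Then
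$$g(W)=c(W)-\mu(W)$$
is nonnegative on the subsets of $U$, and $g(U_1)=0$. We have to minimize
$$\mathrm{val}(W)=\beta\cdot\mathrm{ratioCut}(W)=\frac{1+g(W)/\mu(W)}{1-\beta\mu(W)}.\tag{4}$$
Every value is at least 1, and $\mathrm{val}(U_1)\le\alpha$.

The difficult case is that of a light optimal set with small $g(W)/\mu(W)$. Such a set need not be a sparse cut, because $g$ is a difference of two terms which may nearly cancel. We first find a region in which small values of $g$ do force small cuts.

### 4.1 Computing a Region with Spare Capacity

**Lemma 9** *For rational $0<\kappa\le1/2$, one can compute in polynomial time a nonempty $X\subseteq U$ such that*

*(i) $g(X)\le2\kappa\mu(X)$, and*

*(ii) $g(W)\ge\kappa\,c(W\cap X,\,X-W)$ for every $W\subseteq U$.*

(Proof of Lemma 9:)
Contract $V-U$ to a vertex $t$. Consider flows $F$ with $F(u,v)=-F(v,u)$ and $|F(u,v)|\le w_e(uv)$, having net outflow $\mu(u)$ at each $u\in U$. Since $g\ge0$, such a flow exists by the max-flow min-cut theorem. Each of them satisfies
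$$g(W)=\sum_{uv\in E,\ u\in W,\ v\notin W}\big(w_e(uv)-F(u,v)\big)\qquad(W\subseteq U),\tag{5}$$
and all terms of this sum are nonnegative. By linear programming, choose $F$ to minimize the total overload
$$\sum_{uv\in E}\max\{0,\ |F(u,v)|-(1-\kappa)w_e(uv)\}.$$

Draw an arc $u\to v$ whenever $uv$ is an edge and $F(u,v)<(1-\kappa)w_e(uv)$. If $F(u,v)>(1-\kappa)w_e(uv)$, there is no directed path from $u$ to $v$. Otherwise we could divert a little flow from $uv$ onto that path and lower the total overload.

Let $X$ be a strongly connected component which no arc leaves. By the preceding paragraph, every edge inside $X$ carries at most a fraction $1-\kappa$ of its capacity. Every edge leaving $X$ carries at least this fraction outwards.

Suppose $t\in X$. The net outflow of $X$ is then $-\mu(U-X)$, and it is nonnegative. So $X$ contains all the vertices. Now (5) gives $g(U_1)\ge\kappa c(U_1)>0$, a contradiction.

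Hence $X\subseteq U$. Its net outflow is $\mu(X)\ge(1-\kappa)c(X)$, which gives (i). Keeping in (5) only the edges inside $X$ gives (ii). $\square$

### 4.2 The Algorithm

Put $\kappa=\beta/200$ and $\eta=\kappa^2/(16C)$.

(1) Compute $U_1$ and the set $X$ of Lemma 9. Set $Y=X$.

(2) While $\mu(Y)>4/5$ and $|Y|\ge2$, do the following.

- Find a $C$-approximate sparsest cut of $G[Y]$, and let $Y'$ be its lighter side.
- If $c(Y',Y-Y')\le\kappa\mu(Y')$, delete $Y'$ from $Y$. Otherwise leave the loop.

(3) If $\mu(Y)\le4/5$, set $Z=Y$. Otherwise let $Z$ minimize
$$f(W)=g(W)+4\eta\,\mu(W\cap Y)-2\eta\,\mu(W)\qquad(W\subseteq U).$$

(4) **Output** the better of $U_1$ and $Z$, ignoring $Z$ if it is empty.

Since $f$ is a cut function plus a modular function, step 3 needs one minimum cut computation. Its penalty for entering $Y$ follows the idea of Andersen and Lang [2].

### 4.3 Justification of the Algorithm

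**Theorem 10** *If Sparsest Cut has a polynomial time $C(n)$-approximation, with $C(n)$ nondecreasing, then CSC($\beta$) has a polynomial time approximation with factor*
$$\frac{\alpha}{1+\eta},\qquad\text{where }\ \eta=\frac{\beta^2}{640000\,C(n)}.$$

(Proof of Theorem 10:)
Let $W^*$ be optimal. If $\mathrm{val}(W^*)\ge1+\eta$, then $U_1$ is good enough. Otherwise (4) gives
$$g(W^*)<\eta\mu(W^*),\qquad\mu(W^*)<\eta/\beta<2/5.$$
We claim that in this situation
$$Z\ne\emptyset,\qquad\mu(Z)\le4/5,\qquad g(Z)\le10\kappa\mu(Z).\tag{6}$$
The claim suffices, because $\mathrm{val}(W^*)\ge1$ and (6) gives
$$\mathrm{val}(Z)\le\frac{1+\beta/20}{1-4\beta/5}\le\alpha\,\frac{1+\beta/20}{1+\beta/5}\le\frac\alpha{1+\beta/10}\le\frac\alpha{1+\eta}.$$

*Case 1: $\mu(X)\le4/5$.* Here $Z=X$, and (6) follows from Lemma 9(i).

*Case 2: the deletions bring $\mu(Y)$ down to at most $4/5$.* Only lighter sides are deleted, so $\mu(Y)>2/5$. Summing over the deletions gives $c(Y,X-Y)\le\kappa$. Therefore
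$$g(Y)\le g(Y)+g(X-Y)=g(X)+2c(Y,X-Y)\le4\kappa\le10\kappa\mu(Y),$$
and $Z=Y$ satisfies (6).

*Case 3: the loop ends with $\mu(Y)>4/5$.* Let $Q=W^*\cap Y$, so that $\mu(Q)<\mu(Y)/2$. If $Q\ne\emptyset$, then $|Y|\ge2$, and the last cut found was rejected. That cut is $C$-approximate, so
$$\frac{c(Q,Y-Q)}{\mu(Q)\mu(Y-Q)}\ge\frac1C\cdot\frac{c(Y',Y-Y')}{\mu(Y')\mu(Y-Y')}\ge\frac\kappa{C\mu(Y)}.$$
Whether or not $Q$ is empty, Lemma 9(ii) now gives
$$\frac\kappa{2C}\,\mu(Q)\le c(Q,Y-Q)\le c(W^*\cap X,\,X-W^*)\le\frac\eta\kappa\,\mu(W^*).$$
Thus $\mu(Q)\le\mu(W^*)/8$, and so $f(W^*)<(1+\tfrac12-2)\eta\mu(W^*)<0$.

It follows that $f(Z)<0$. Hence $Z\neq\emptyset$, $g(Z)<2\eta\mu(Z)$ and $\mu(Z\cap Y)<\mu(Z)/2$. The last inequality gives $\mu(Z)<2\mu(U-Y)<2/5$. So (6) holds in this case too. $\square$

**Corollary 11** *For every fixed rational $\beta\in(0,1)$, the following are equivalent.*

*(i) CSC($\beta$) has a polynomial time approximation with a constant factor less than $\alpha$.*

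*(ii) Sparsest Cut has a polynomial time approximation with some constant factor.*

*Under (A), neither holds.*

(Proof of Corollary 11:)
The equivalence follows from Theorems 7 and 10. A $C$-approximation for Sparsest Cut is a $2C$-finder, which gives the last assertion. $\square$

**Corollary 12** *Fix a rational $\beta\in(0,1)$.*

*(i) CSC($\beta$) has a randomized polynomial time approximation with factor $\alpha-\Omega(1/\sqrt{\log n})$.*

*(ii) Fix $0<\gamma<1/2$. A polynomial time approximation with factor $\alpha-(\log n)^{-\gamma}$ for all large $n$ would give an $O((\log n)^\gamma(\log\log n)^2)$-approximation for Sparsest Cut. Its running time would be $n^{O(\log\log n)}$ times a polynomial in the input length.*

(Proof of Corollary 12:)
For (i), apply Theorem 10 to the randomized $O(\sqrt{\log n})$-approximation for Sparsest Cut, repeated so that all the calls succeed with high probability. This factor is due to [3]. By [6] it holds for arbitrary demands, and hence for arbitrary vertex weights.

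For (ii), follow the proof of Theorem 7 with $k=\lceil\log_2\log n\rceil$. The graph $G(H,k,\tau)$ has $n^k+1$ vertices. On it the assumed algorithm has factor $(1-\varepsilon)\alpha$, with $\varepsilon=\Theta((k\log n)^{-\gamma})$. For large $n$ we have $2^{-k}\le1/\log n\le\zeta$, so Lemma 6 applies. The factor obtained is $2k/\zeta=O(k^{1+\gamma}(\log n)^\gamma)$. $\square$

## 5 Application to Cuts Prescribed on Both Sides

The last step of the algorithm in [14] fixes a set on each side and separates the two by a minimum cut. This suggests a wider problem, whose threshold we can also determine.

A **balance function** is a Lipschitz function $\varphi$ on $[0,1]$ which vanishes at 0 and 1 and is positive between them. We require it to take rationals to rationals and to be computable in polynomial time.

**Problem 13** *Fix a balance function $\varphi$ and rationals $0\le a<b<1$. If $a=0$, assume that $\varphi$ is concave. Given a graph and sets $A\subset U$ with $w(A)=a$ and $w(U)=b$, minimize $c(X)/\varphi(w(X))$ over the nonempty $X$ with $A\subseteq X\subseteq U$.*

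Let $\check\varphi$ be the greatest convex function on $[a,b]$ which nowhere exceeds $\varphi$, and put
$$\rho=\sup_{a<x\le b}\ \frac{\varphi(x)}{\check\varphi(x)}.$$
Our hypotheses make $\rho$ finite. The upper bound uses the interpolation argument of [14, Proposition 18].

**Proposition 14** *The best nonempty set of the Principal Sequence is a $\rho$-approximate solution of Problem 13.*

(Proof of Proposition 14:)
Let $\nu$ be the value of that set. Then $c(X_i)\ge\nu\varphi(w(X_i))$ for every $i$, also when $X_i=\emptyset$. Let $X\neq A$ be feasible, and write $w(X)=(1-\theta)w(X_{i-1})+\theta w(X_i)$ with $0\le\theta\le1$. Both $X_{i-1}$ and $X_i$ minimize $c-\lambda_iw$. Therefore
$$c(X)\ge(1-\theta)c(X_{i-1})+\theta c(X_i)\ge\nu\check\varphi(w(X))\ge\nu\varphi(w(X))/\rho.$$
The remaining set $A$ is itself in the sequence. $\square$

**Theorem 15** *Under (A), Problem 13 has no polynomial time approximation with a constant factor $r<\rho$.*

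(Proof of Theorem 15:)
We turn an $r$-approximation, with $1\le r<\rho$, into a finder.

*Choice of constants.* There is $x^*$ with $\varphi(x^*)>r\check\varphi(x^*)$. The number $\check\varphi(x^*)$ is the least value at $x^*$ of a chord of $\varphi$ over a subinterval of $[a,b]$ containing $x^*$. By continuity, there are rationals $p,q$ with $a\le p<x^*<q\le b$ such that $\varphi(x^*)>r\ell(x^*)$, where $\ell$ is the affine function agreeing with $\varphi$ at $p$ and $q$. For concave $\varphi$ we take $p=a$ and $q=b$.

Write $x(y)=p+(q-p)y$ and $x^*=x(y^*)$. Choose $0<\gamma<1$ so that
$$\varphi(x(y))>r\,\big(\ell(x(y))+\gamma\big)\quad\text{for all }y\in[0,1]\text{ with }|y-y^*|\le\gamma.\tag{7}$$
Let $L$ be a rational Lipschitz constant for $\varphi$, let $K=4L/\gamma$, and fix $k$ with $(1-1/40000)^k\le\gamma$.

*Construction.* Given $H$ and $\tau$, start from $H^k$. Multiply its vertex weights by $q-p$ and its edge weights by $4L/\tau$. Add vertices $s,s',t',t$ with respective weights
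$$a,\qquad p-a,\qquad b-q,\qquad 1-b.$$
Add edges $ss'$ and $tt'$ of weight $L$. For each tuple $u$, add an edge $su$ of weight $\varphi(p)\mu(u)$ and an edge $ut$ of weight $\varphi(q)\mu(u)$. Omit any vertex of weight zero, with its edges. (If $a=0$, then $p=0$, so both $s$ and $s'$ are omitted and $\varphi(p)=0$.) Let $A=\{s\}$, or $A=\emptyset$ if $a=0$, and let $U=V-\{t\}$.

For a set $T$ of tuples with $\mu(T)=y$, the set $X_T=T\cup\{s,s'\}$ has
$$w(X_T)=x(y),\qquad c(X_T)=\ell(x(y))+4L\,c_k(T)/\tau.\tag{8}$$

*Recovering a cut.* Suppose $H$ satisfies the promise of Definition 3. Lemma 5(iii) gives $T$ with $|\mu(T)-y^*|\le\gamma$ and $c_k(T)\le\tau/K$. By (7) and (8), $X_T$ has value less than $1/r$. So the algorithm returns a set $X$ with $c(X)<\varphi(w(X))\le L$.

This set cuts neither $ss'$ nor $tt'$. Hence $X=X_{T'}$ for some $T'$. Put $y=\mu(T')$. The function $\varphi-\ell$ is $2L$-Lipschitz and vanishes at $p$ and $q$, so (8) gives
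$$4L\,c_k(T')/\tau<\varphi(x(y))-\ell(x(y))\le2L\min(y,1-y)\le4L\,y(1-y).$$
Thus $T'$ has ratioCut less than $\tau$ in $H^k$. With Lemma 5(i) we have a $K$-finder, contrary to (A). $\square$

**Corollary 16** *Assume (A).*

*(i) For the ratioCut, the best constant factor attainable in polynomial time in Problem 13 is*
$$\Big(\sqrt{ab}+\sqrt{(1-a)(1-b)}\Big)^{-2}.$$

*(ii) For the quotient cut, $\varphi(x)=\min(x,1-x)$, with $a=0$, it is $\max\{1,\ b/(1-b)\}$.*

(Proof of Corollary 16:)
Both functions are concave, so $\check\varphi$ is the chord over $[a,b]$. In (i), the Cauchy–Schwarz inequality gives
$$\frac{\check\varphi(x)}{\varphi(x)}=\frac{ab}x+\frac{(1-a)(1-b)}{1-x}\ge\Big(\sqrt{ab}+\sqrt{(1-a)(1-b)}\Big)^2.$$
Equality holds when $x/(1-x)$ is the geometric mean of $a/(1-a)$ and $b/(1-b)$. If $a=0$, it holds in the limit $x\to0$.

In (ii), $\check\varphi(x)=x\varphi(b)/b$, and the largest ratio is $b/\varphi(b)$. $\square$

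Setting $a=0$ in (i) recovers $\alpha$. When $b=1-a$, the two prescribed sets have equal weight and the threshold is $1/(4a(1-a))$. Any minimum cut between them attains this factor, since $a(1-a)\le x(1-x)\le1/4$ on $[a,1-a]$. Part (ii) concerns the objective of Lang and Rao [10]. Flows optimize it exactly for blocks of at most half the weight, and the corollary gives the exact loss for heavier blocks.

## 6 Conclusion

For every fixed block weight, lowering the factor of Patkar and Narayanan by a constant is equivalent to approximating Sparsest Cut within a constant. Under (A) their factor is therefore optimal, already for unweighted regular graphs of bounded degree, and the Principal Sequence remains optimal for the wider Problem 13. A saving of order $1/\sqrt{\log n}$ is available. Its exponent cannot be lowered without a corresponding improvement for Sparsest Cut in quasi-polynomial time.
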